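# On the resemblance of partly read documents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Broder's sketches estimate the resemblance of two documents after reading both in full. We determine how large a sketch must be when only a fixed fraction $p<1$ of each document may be read. The results hold for every shingle size, for sufficiently long documents over an unbounded vocabulary.

The two definitions of resemblance behave very differently. If shingles are counted with multiplicity, the optimal size for error $\varepsilon$ jumps from $O(\varepsilon^{-2})$ to $2^{\Theta(1/\varepsilon)}$ bits, even when 99% of the tokens are read. If repetitions are ignored, and the error is scaled by the ratio of the length to the number of distinct shingles, the optimal size is $\varepsilon^{-2\max\{1,(1-p)/p\}+o(1)}$.

The lower bounds allow adaptive reading and interaction. The matching sketches use neither.

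## 1 Introduction

Broder [2] showed that the resemblance of two documents can be estimated from sketches that have a fixed size and are computed in linear time. The size is well understood: $\Theta(\varepsilon^{-2})$ bits are necessary and sufficient for error $\varepsilon$ [9, 11]. We ask how far the linear time can be improved, by measuring what it costs to leave part of each document unread.

There are two definitions in [2]. Option A compares the *bags* of $w$-shingles and option B compares the *sets*. When everything is read, the same sketch serves both. Suppose instead that only $pn$ of the $n$ tokens may be read. For small $\varepsilon$, and $n/w$ large enough in terms of $p$ and $\varepsilon$, we prove the following.

- For bags, the optimal size is $2^{\Theta(1/(p\varepsilon))}$ bits, uniformly in $w$ and in $p\le 0.99$.
- For bags with $w=1$, the optimal size is $2^{\Theta((1-p)/(p\varepsilon))}$ whenever $(1-p)/(p\varepsilon)$ exceeds a constant times $\log(1/\varepsilon)$. Thus a sketch of size polynomial in $1/\varepsilon$ can skip a fraction of order $\varepsilon\log(1/\varepsilon)$ of the text, and no more.
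- For sets and fixed $p$, the optimal size is $\Theta(\varepsilon^{-2})$ if $p>1/2$, and $\varepsilon^{-2(1-p)/p+o(1)}$ if $p\le1/2$. For instance, reading a third costs about $\varepsilon^{-4}$ bits. Here the error is scaled as in Section 2. It is $\Theta(\varepsilon)$ when there are $\Omega(n)$ distinct shingles.

We count tokens read and bits stored, and make no claim about other computation. The lower bounds use a vocabulary of size $O(n)$. For bags with $w>1$ and $p\to1$, our upper and lower exponents differ by a factor of order $1/(1-p)$.

The closest earlier work concerns random samples, with no limit on the size of the summary. Valiant and Valiant [17] and Jiao, Han, and Weissman [8] estimate the $\ell_1$ distance of two distributions. Wu and Yang [18] estimate the number of colors in one urn. Jana, Polyanskiy, and Wu [7] show that a constant fraction of one urn determines its profile to error $\Theta(1/\log n)$. The exponent $2\max\{1,(1-p)/p\}$ is known as the sample exponent of lossy population recovery [4, 13], and it also governs the distinct elements problem [14]. These results do not determine the size of a sketch. Trade-offs involving space or communication are known for frequency moments of subsampled streams [10] and for testing whether two distributions are equal [1], and they are polynomial. We know of no earlier superpolynomial lower bound on the size of a resemblance sketch, or of an earlier exponential separation of the two options.

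Section 2 defines the problem. Section 3 proves the lower bounds, by hiding a weak correlation in the multiplicities of shingles. Section 4 constructs the sketches, by writing the size of the intersection as an inner product that can be estimated from a sample.

## 2 Definitions as partial reading problems

A document $D$ is a sequence of $n$ tokens, which we take to be nonnegative integers. A shingle is a run of $w$ consecutive tokens, where $1\le w\le n/2$.

**Bags (option A).** $S(D)$ consists of the pairs $(x,t)$ with $t\geq 1$ such that the shingle $x$ occurs at least $t$ times in $D$.

**Sets (option B).** $S(D)$ consists of the shingles that occur in $D$.

In both cases put
$$N_\cap=|S(A)\cap S(B)|,\qquad N_\cup=|S(A)\cup S(B)|,\qquad r(A,B)=N_\cap/N_\cup .$$
For example, with $w=1$, the documents $(1,1,1,2)$ and $(1,2,2,2)$ have resemblance $1/3$ as bags and $1$ as sets.

A *scheme* reads at most $pn$ tokens of a document, at adaptively chosen positions, and outputs a sketch of $s$ bits. It may use shared and private coins. For every $A$ and $B$, the two sketches must yield an estimate $\hat r\in[0,1]$ such that, with probability at least $2/3$,
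$$|\hat r-r(A,B)|\le \varepsilon n/N_\cup. \tag{1}$$
Let $s_{\rm bag}$ and $s_{\rm set}$ be the least possible $s$, or $\infty$ if there is no scheme.

For bags, the right side of (1) lies between $\varepsilon/2$ and $2\varepsilon$, so this is ordinary additive error. For sets some scaling is needed. Changing one token of a constant document brings the resemblance down to at most $1/2$, and a reader finds a random such change with probability at most $p$.

Throughout,
$$\delta=1-p,\qquad \alpha=2\max\{1,\delta/p\}.$$
For a sampling rate $\theta\in(0,1)$ we write $\kappa=(1-\theta)/\theta$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 3 Bounding the size of the sketches from below

**Theorem 1**

- *Let $\Lambda=\delta/(p\varepsilon)$ if $w=1$, and $\Lambda=\delta^2/(p\varepsilon)$ if $w>1$. If $\varepsilon\le c$, $\Lambda\ge C\ln(1/\varepsilon)$, and $n/w\ge C(p\varepsilon)^{-3}$, then every scheme for bags satisfies*
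$$\min\{s,\,n/w\}\ge e^{c\Lambda}.$$
- *Fix $p$ and let $\varepsilon\to0$. Uniformly over $n/w\ge\varepsilon^{-3}$, we have $s_{\rm set}=\Omega(\varepsilon^{-2})$ and $s_{\rm set}\ge\varepsilon^{-\alpha+o(1)}$.*

*Both claims also hold for two parties who each read at most $pn$ tokens of their own document and exchange $s$ bits interactively.*

### 3.1 From witnesses to documents

For a real sequence $\varphi$ on $\{0,\dots,D\}$, define its *thinning* by
$$T\varphi(x)=\sum_u\varphi(u)\Pr(\mathrm{Bin}(u,\theta)=x).$$
If $F(z)=\sum\varphi(u)z^u$, then $T\varphi$ has generating function $F(1-\theta+\theta z)$. Hence
$$\|T\varphi\|_\infty\le\max\{|F(z)|:\ |z-(1-\theta)|=\theta\}. \tag{2}$$
On this circle $1-|z|^2=\kappa|1-z|^2$, and inside it $1-|z|^2\ge\kappa|1-z|^2$.

For $\lambda,D\ge1$, call $\varphi$ a *$(\lambda,D,\eta)$-witness* at rate $\theta$ if
$$\sum\varphi(u)=0,\qquad \sum|\varphi(u)|\le1,\qquad \sum u|\varphi(u)|\le\lambda,\qquad \|T\varphi\|_\infty\le\eta .$$
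Put $\varphi_t=\sum_{u\ge t}\varphi(u)$. The *gap* of $\varphi$ is $g=\sum_{t\ge1}\varphi_t^2$ for bags, and $g=\varphi_1^2=\varphi(0)^2$ for sets. In both cases $g\le\lambda$.

Our documents consist of $k$ nonzero tokens, called *needles*, among zeros. There are two layouts.

- In the *dense* layout, $w=1$ and $k=n$. We put $p'=p$.
- In the *sparse* layout, $1\le k\le n/(4w)$. The needle positions are uniform among the $k$-subsets of $\{w,\dots,n-w+1\}$ whose elements are at least $w$ apart. We put $p'=pn/(n-2kw)$.

In both layouts every needle lies in $w$ shingles, and no shingle contains two needles.

**Lemma 1** *There is an absolute constant $C_0$ with the following property. Fix a layout, a rate $\theta\in(p',1)$, and a $(\lambda,D,\eta)$-witness with gap $g$. Put $V=\varepsilon n/w$ and suppose that*
$$kg/\lambda\ge C_0V,\qquad V^2\ge C_0kD/\theta,\qquad (\theta-p')^2k\ge C_0. \tag{3}$$
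*Then every scheme, or interactive protocol, satisfies*
$$\min\{s+1,k\}\ge c\,(\theta/D)^8\eta^{-4}.$$

**Proof:** We use the scheme to test whether two sequences of signs are correlated.

*The multiplicities.* Let $M=\lceil(D+1)/\theta\rceil\le3D/\theta$, and let $\nu$ be uniform on $\{0,\dots,M-1\}$. The median of a binomial variable is at least the integer part of its mean. So for $x\le D$,
$$T\nu(x)=\frac{\Pr(\mathrm{Bin}(M,\theta)>x)}{\theta M}\ge\frac1{2M}.$$
Complete $|\varphi|/2+\nu/(2M)$ to a probability distribution $\mu$ by putting the remaining mass, which is at least $1/4$, at the point $1$. Its mean $\bar\mu$ lies in $[1/4,2\lambda]$. Both $\mu+\varphi/2$ and $\mu-\varphi/2$ are probability distributions.

Let $m=\lceil(k+V/2)/\bar\mu\rceil$. Independently for $i=1,\dots,m$, draw uniform signs $\sigma_i,\sigma'_i$. Under hypothesis $H_0$ the two signs are independent, and under $H_1$ they are equal. Given the signs, draw independently
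$$a_i\sim\mu+\sigma_i\varphi/2,\qquad b_i\sim\mu+\sigma_i'\varphi/2.$$
Order at random the bag that has $a_i$ copies of each token $i$, and use its first $k$ elements as the needles of $A$. Form $B$ in the same way from the $b_i$, with an independent order and layout. We count the experiment as failed if either bag has fewer than $k$ elements.

*The resemblance reveals the hypothesis.* By (3), $V\le k/C_0$ and $M\le3V/C_0$. Thus $m\bar\mu\le2k$ and $m\le8k$. Consider the sums over $i$ of
$$a_i,\quad b_i,\quad 1_{a_i>0},\quad 1_{b_i>0},\quad \min(a_i,b_i),\quad 1_{a_ib_i>0}.$$
Each has variance at most $mM\bar\mu\le6V^2/C_0$. For large $C_0$, all six are within $V/4$ of their means with probability $0.99$. In that event both bags have size between $k$ and $k+V$.

The probability that $a_i\ge t$ and $b_i\ge t$ is larger under $H_1$ than under $H_0$ by $\varphi_t^2/4$. So the expected size of the intersection, before truncation to $k$ elements, is larger by $mg/4\ge kg/(8\lambda)$.

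Passing from needles to shingles multiplies all sizes by $w$ and adds a fixed number for the all-zero shingle. Therefore there are fixed numbers $\ell,n_0,n_1$ with $n_1-n_0\ge C_0\varepsilon n/8$ such that, in the event above,

- $|S(A)|$ and $|S(B)|$ are within $2\varepsilon n$ of $\ell$;
- under $H_j$, $N_\cap$ is within $3\varepsilon n$ of $n_j$.

Since $N_\cup=|S(A)|+|S(B)|-N_\cap$, condition (1) puts $2\ell\hat r/(1+\hat r)$ within $3\varepsilon n$ of $N_\cap$. For large $C_0$ this identifies the hypothesis.

*Reading can be simulated from a thinned bag.* By exchangeability, we may give the $j$-th needle that is *found* the $j$-th element of the ordered bag, and fill in the other needles afterwards. In the dense layout at most $p'k$ needles are found.

In the sparse layout, fix all randomness except the needle positions of one document. Suppose that $t$ distinct positions have been read and $f$ needles found. Label the needles at random. Given all the other needles, an unfound needle is uniform over at least $n-2kw-t$ positions. So the next read finds a needle with probability at most
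$$\frac{k-f}{n-2kw-t}.$$
This is the success probability for drawing without replacement from $n-2kw$ balls of which $k$ are marked. Couple the two processes whenever their counts agree. The number of needles found is then dominated by a hypergeometric variable with mean at most $p'k$ and variance at most $k$.

If the ordered bag has size $Z\ge k$, its first $\mathrm{Bin}(Z,\theta)$ elements form a randomly ordered bag with multiplicities $X_i\sim\mathrm{Bin}(a_i,\theta)$. By (3) and Chebyshev's inequality, with probability $0.99$ the reader needs no further element. So a party who knows only the $X_i$ can simulate the reader, choosing the layout privately. The same holds for the other party and $Y_i\sim\mathrm{Bin}(b_i,\theta)$. Together they identify the hypothesis with probability at least $0.6$, using $s+1$ bits including the answer.

*The thinned bags are weakly correlated.* Write $T(\mu\pm\varphi/2)=(1\pm h)T\mu$. Since $T\mu\ge1/(4M^2)$ on the support of $T\varphi$, we have $|h|\le\rho_0:=2M^2\eta$. We may assume $\rho_0\le1$, as otherwise the claim is trivial.

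To generate $X_i$, first pass from $\sigma_i$ to a sign $\xi_i$ with $\mathbf E(\xi_i\mid\sigma_i)=\rho_0\sigma_i$, and then draw from $(1+\xi_ih/\rho_0)T\mu$. Do the same for $Y_i$. Thus the parties can generate their inputs locally from $m$ independent pairs of uniform signs. These have correlation $0$ under $H_0$ and $\rho=\rho_0^2$ under $H_1$.

Hadar, Liu, Polyanskiy, and Shayevitz [6, inequality (10)] prove the following for any randomized interactive protocol on such signs. The Kullback–Leibler divergence of its transcript under correlation $\rho$ from its transcript under correlation $0$ is at most $\rho^2$ times the number of bits sent.

This divergence is also at most that of the inputs, which is $O(m\rho^2)$. By Pinsker's inequality it is at least a positive constant. Hence $\min\{s+1,m\}\ge c\rho_0^{-4}$. $\Box$

### 3.2 A witness for bags

We need a witness with constant mass at a single multiplicity and an exponentially small thinning, even when $\theta$ is close to $1$.

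**Lemma 2** *For every integer $\lambda\ge C$ and every $\theta\in(0,1)$ there is a $(5\lambda,D,e^{-c\lambda\kappa})$-witness with $D\le5\lambda/\theta^2$ and bag gap at least $1/25$.*

**Proof:** Paturi's theorem [12], applied to the indicator of Hamming weight $\lambda$, gives a constant $c_1\in(0,1]$ with the following property. If $N\ge4\lambda$, no polynomial of degree at most $c_1\sqrt{\lambda N}$ is within $1/3$ of $1_{u=\lambda}$ at all of $u=0,\dots,N$. By linear programming duality, some $\phi$ on $\{0,\dots,N\}$ is orthogonal to all these polynomials and satisfies $\|\phi\|_1=1$ and $\phi(\lambda)>1/3$.

Take
$$c_2=\frac{c_1}{8e^2},\qquad j=\max\{1,\lfloor c_2/\theta\rfloor\},\qquad N=4\lambda j^2.$$
Define a polynomial $Q$ of degree $j-1$ by
$$Q(N\sin^2t)=\Big(\frac{\sin jt}{j\sin t}\Big)^2 .$$
On $[0,N]$ we have $0\le Q(u)\le\min\{1,4\lambda/u\}$. At $u=\lambda$ we have $j\sin t=1/2$ and $jt\in[1/2,\pi/4]$, so $Q(\lambda)\ge0.9$.

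Put $\varphi(u+\lambda)=Q(u)\phi(u)$. Then $\|\varphi\|_1\le1$, $\sum u|\varphi(u)|\le5\lambda$, and $\varphi(2\lambda)\ge0.3$. Two consecutive tails $\varphi_t$ therefore differ by at least $0.3$, which gives the gap.

When $c_1\lambda\ge1$, the sequence $Q\phi$ is orthogonal to all polynomials of degree below $d=\lceil c_1\lambda j\rceil$. So its generating function $G$ has a zero of order at least $d$ at $1$. In particular $\sum\varphi(u)=0$. In the unit disc $|G^{(d)}|\le N^d$, and Taylor's formula gives
$$|G(z)|\le\min\{1,(eN|z-1|/d)^d\}.$$

We apply (2) to $F=z^\lambda G$. If $|z-1|\le2c_2/j$, then $|F(z)|\le e^{-d}\le e^{-c\lambda/\theta}$. When $\theta\le c_2$ this covers the whole circle. Otherwise $j=1$, and on the rest of the circle
$$|F(z)|\le(1-\kappa|1-z|^2)^{\lambda/2}\le e^{-2c_2^2\lambda\kappa}.\qquad\Box$$

**Proof of the first claim of Theorem 1:** Use the dense layout if $w=1$, and otherwise the sparse layout with $k=\lfloor\delta n/(4w)\rfloor$. Then $p'\le2p/(1+p)$. Take $\theta=4p/(1+3p)$, so that $\kappa=\delta/(4p)$ and $\theta-p'\ge p\delta/4$. Apply Lemma 2 with $\lambda=\lfloor k/(125C_0V)\rfloor$.

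We have $\delta/\varepsilon\ge\min\{1/(2\varepsilon),\Lambda/2\}$. So the hypotheses make $\lambda$ large enough, and they give $\delta\ge\varepsilon$. Also $\lambda\kappa\ge c\Lambda$ and $D/\theta\le C/(\varepsilon p^3)$. The first condition of (3) holds by the choice of $\lambda$, and the other two follow from $n/w\ge C(p\varepsilon)^{-3}$. Lemma 1 yields
$$\min\{s+1,n/w\}\ge c(p\varepsilon)^{24}e^{c\Lambda}.$$
Finally, $1/(p\varepsilon)\le\max\{2/\varepsilon,4\Lambda\}$. Since $\Lambda\ge C\ln(1/\varepsilon)$, the exponential absorbs the prefactor. $\Box$

### 3.3 A witness for sets

**Proof of the second claim of Theorem 1:** Fix $\theta\in(p,1)$. Use the sparse layout with $k=\lfloor\xi n/w\rfloor$, where the constant $\xi\le1/4$ is small enough that $p/(1-2\xi)<\theta$. Implied constants may now depend on $p$ and $\theta$. Our witnesses have $\lambda=1$ and $D=O(\log^2(1/\varepsilon))$. So (3) holds as soon as $\varepsilon$ is small and $g/\varepsilon$ is large.

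First take $\varphi(0)=-\varphi(1)=a$, where $a$ is a large multiple of $\sqrt\varepsilon$. Here $D=1$, $g=a^2$, and we may take $\eta=a$. Lemma 1 gives $s=\Omega(\varepsilon^{-2})$, which settles the case $p\ge1/2$.

Now let $p<\theta<1/2$. Put
$$\beta=\tfrac12\ln\tfrac1\varepsilon-4\ln\ln\tfrac1\varepsilon,\qquad t=1-\tfrac1\beta,\qquad D=\lceil\kappa\beta^2\rceil,\qquad H(z)=\exp\Big(-\beta\,\frac{1+z}{1-z}\Big).$$
In the unit disc $|H|\le1$, so the Taylor coefficients of $H$ have modulus at most $1$. Let $P$ consist of the terms of $H(tz)$ of degree below $D$. Its coefficients have absolute sum at most $\beta$, and $|P(z)-H(tz)|\le\beta e^{-\kappa\beta}$ for $|z|\le1$.

Let $\varphi$ have generating function
$$F(z)=\frac{(1-z)P(z)}{2\beta D}.$$
Then $\sum\varphi(u)=0$, $\|\varphi\|_1\le1/D$, and $\sum u|\varphi(u)|\le1$. The gap $g=e^{-2\beta}/(2\beta D)^2$ satisfies $g/\varepsilon\to\infty$.

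If $z$ is on the circle in (2), then $tz$ lies in the disc with real diameter $[1-2\theta',1]$, where $\theta'=\theta+1/(2\beta)$. For $\zeta\neq1$ in that disc,
$$\mathrm{Re}\,\frac{1+\zeta}{1-\zeta}=\frac{1-|\zeta|^2}{|1-\zeta|^2}\ge\frac1{\theta'}-1=\kappa-O(1/\beta).$$
So we may take $\eta=O(e^{-\kappa\beta})$, and Lemma 1 gives $s\ge\varepsilon^{-2\kappa+o(1)}$. Now let $\theta$ decrease to $p$. $\Box$

For each fixed $\theta$, these documents have $\Omega(n)$ distinct shingles in the good event of Lemma 1, because $\mu(1)\ge1/4$ and $m\ge k/2$. The bound therefore does not depend on highly repetitive documents.

## 4 Constructing the sketches

**Theorem 2**

- *Let $\varepsilon\le1/2$ and $\Lambda'=\delta/(p\varepsilon)+\ln(1/\varepsilon)$. If $n/w\ge e^{C\Lambda'}$, then $s_{\rm bag}\le e^{C\Lambda'}$.*
- *Fix $p$ and let $\varepsilon\to0$. Uniformly over $n/w\ge\varepsilon^{-\alpha-1}$, we have $s_{\rm set}\le\varepsilon^{-\alpha-o(1)}$. If $p>1/2$, then $s_{\rm set}=O(\varepsilon^{-2})$.*

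*The positions read do not depend on the document.*

It suffices to estimate $N_\cap$, $|S(A)|$, and $|S(B)|$ within $\varepsilon n/4$ each. This gives $N_\cup$ within $3\varepsilon n/4$. Raise the estimates if necessary so that $\hat N_\cap\ge0$ and $\hat N_\cup\ge\max\{1,\hat N_\cap\}$. The error bounds remain valid, and $\hat r=\hat N_\cap/\hat N_\cup$ satisfies (1).

### 4.1 Choosing the sample

Cut the starting positions of shingles into blocks of $b$ consecutive positions, the last block possibly shorter. Select each block with probability $\theta$, using private coins. For each selected block, read the at most $b+w-1$ tokens that its shingles cover. If the selection would exceed the budget, output an arbitrary sketch.

For a shingle $x$, let $I_x$ be the set of blocks in which $x$ starts. We use two tools.

**Lemma 3** *Give each shingle a weight $h_x>0$. Suppose that in every block of either document, the distinct shingles starting there have total weight at most $W$. If $Z_x$ depends only on the coins of the blocks in which $x$ starts, then*
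$$\mathrm{Var}\sum_xh_xZ_x\le W\sum_xh_x\mathrm{Var}\,Z_x.$$

**Proof:** Expand in the orthonormal product basis, which is indexed by sets $T$ of blocks. For $T\ne\emptyset$, the coefficient $z_x(T)$ of $Z_x$ vanishes unless $x$ starts in every block of $T$. By Cauchy–Schwarz, $(\sum_xh_xz_x(T))^2\le W\sum_xh_xz_x(T)^2$. Sum over $T$. $\Box$

**Lemma 4** *Let $\Gamma\ge1$. Two vectors of squared norm at most $\Gamma n$ in a real separable Hilbert space have sketches of $O(\Gamma^2/\varepsilon^2)$ bits that determine their inner product within $\varepsilon n/20$ with probability $0.99$.*

**Proof:** This is the hyperplane sketch [3]. Store the norm to precision $c\varepsilon\sqrt{n/\Gamma}$, and the signs of $C\Gamma^2/\varepsilon^2$ shared Gaussian projections. Two corresponding signs differ with probability equal to the angle divided by $\pi$. Chebyshev's inequality gives the angle within $c\varepsilon/\Gamma$. $\Box$

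### 4.2 The sketch for sets

Fix $\theta<p$ close to $p$, with $\theta>1/2$ if $p>1/2$. Then $\kappa\ne1$. Let $b$ be a constant multiple of $w$ with $\theta(1+w/b)<p$. The budget is respected with probability $1-o(1)$. Implied constants in this subsection depend on $p$ and $\theta$.

Put $u=2/(1-z)$. For $j\ge0$ define $d_j$ by
$$\sum_kd_j(k)z^k=e^{-ju}-e^{-(j+1)u}.$$
In the unit disc $\mathrm{Re}\,u\ge1$. Hence $|d_j(k)|\le2e^{-j}$ and $\sum_jd_j(k)=1_{k=0}$. The functions $f_j(k)=d_j(0)-d_j(k)$ therefore satisfy
$$f_j(0)=0,\qquad |f_j|\le4e^{-j},\qquad \sum_jf_j(k)=1_{k>0}. \tag{4}$$

Next we find unbiased estimators for them. Put $y=\theta z/(1-(1-\theta)z)$. For every bounded sequence $\gamma$ and all small $z$,
$$\sum_kz^k\,\mathbf E\,\gamma(\mathrm{Bin}(k,\theta))=(1+\kappa y)\sum_i\gamma(i)y^i .$$
In terms of $y$,
$$u=\frac{2(1+\kappa y)}{1-y}=(1+\kappa)\frac{1+y}{1-y}+1-\kappa .$$
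Let $\gamma_j(i)$ be the coefficient of $y^i$ in $(e^{-ju}-e^{-(j+1)u})/(1+\kappa y)$. This function is analytic for $|y|<1$, because the numerator vanishes at $y=-1/\kappa$. In that disc $\mathrm{Re}\,u\ge1-\kappa$. Cauchy's estimate, with radius tending to $1$, gives $|\gamma_j(i)|=O(e^{j(\kappa-1)})$. Thus $g_j(i)=\gamma_j(0)-\gamma_j(i)$ satisfies
$$g_j(0)=0,\qquad |g_j|=O(e^{j(\kappa-1)}),\qquad \mathbf E\,g_j(\mathrm{Bin}(k,\theta))=f_j(k).$$

Let $X_x$ and $Y_x$ count the selected blocks of $A$ and of $B$ in which $x$ starts. With $L=\lceil\ln(1/\varepsilon)+2\ln\ln(1/\varepsilon)\rceil$, define
$$Z_x=\sum_{i+j\le L}g_i(X_x)g_j(Y_x).$$
Truncating $i+j$, rather than $i$ and $j$ separately, is what gives the right exponent. By (4), $\mathbf E\sum_xZ_x$ differs from $N_\cap$ by $O(nLe^{-L})=o(\varepsilon n)$.

The sum $\sum_xZ_x$ is the inner product of the two vectors whose $(x,i,j)$ coordinates are
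$$e^{(j-i)(\kappa-1)/2}g_i(X_x)\qquad\text{and}\qquad e^{(i-j)(\kappa-1)/2}g_j(Y_x).$$
Put $\Gamma=\sum_{i+j\le L}e^{(i+j)(\kappa-1)}$. Both vectors have squared norm $O(\Gamma n)$, and $|Z_x|=O(\Gamma)$. Moreover,
$$\Gamma^2/\varepsilon^2=\begin{cases}O(\varepsilon^{-2}),&\kappa<1;\\ \varepsilon^{-2\kappa-o(1)},&\kappa>1.\end{cases}$$
By Lemma 3 with unit weights, the variance of $\sum_xZ_x$ is $O(wn\Gamma^2)$. This is $o(\varepsilon^2n^2)$ once $2\kappa<\alpha+1$.

Each document stores the sketches of Lemma 4 for both forms of its vector. It also stores $\sum_x\sum_{j\le L}g_j(X_x)$, clipped to $[0,n]$ and rounded to a multiple of $\varepsilon n/20$. By the same bias and variance bounds, this estimates its number of distinct shingles. The total size is $O(\Gamma^2/\varepsilon^2)$. Taking $\theta$ arbitrarily close to $p$ proves the second claim of Theorem 2. $\Box$

### 4.3 Estimating one multiplicity

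A periodic shingle can occur many times in one block, so for bags we must work with weighted blocks. Let $I$ be a family of $k$ items with weights $c_j\in(0,1]$. For $T\subseteq I$, let $a(T)=\sum_{j\in T}c_j$, and let $\chi(T)\in L^2(0,\infty)$ be the indicator of $[0,a(T)]$. The inner product of two such indicators is the smaller of the two total weights.

Let $S\subseteq I$ contain each item independently with probability $\theta$. For a function $f$ of subfamilies with values in a Hilbert space, put
$$\hat f(S)=\sum_{T\subseteq S}\theta^{-|T|}(-\kappa)^{|S\setminus T|}f(T).$$
This is the multilinear extension of $f$ evaluated at $1_S/\theta$, a vector whose coordinates are independent with mean $1$ and variance $\kappa$. Expanding around the all-ones vector gives
$$\mathbf E\hat f=f(I),\qquad \mathbf E\|\hat f\|^2=\sum_{T\subseteq I}\kappa^{|T|}\|\Delta_Tf\|^2, \tag{5}$$
where $\Delta_Tf=\sum_{U\subseteq T}(-1)^{|U|}f(I\setminus U)$. By induction on $|S|$, $\hat f$ is the only estimator that is unbiased for every subfamily.

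**Lemma 5** *Let $\Phi$ be an even entire function with values in a Hilbert space. Let $x_0\ge0$ and $f(T)=\Phi(\sqrt{x_0+a(T)})$. Suppose that $X=x_0+a(I)\ge\tau^2$ for some $\tau>0$, and that $\|\Phi(\sqrt X+\zeta)\|\le Be^{\tau|\zeta|}$ for all complex $\zeta$. Then*
$$\mathbf E\|\hat f\|^2\le B^2\exp(e^4\kappa\tau^2).$$

**Proof:** The function $g(z)=\Phi(\sqrt z)$ is entire. One square root of $z$ is within $|z-X|/\sqrt X$ of $\sqrt X$. So $\|g(z)\|\le Be^{\sigma|z-X|}$, where $\sigma=\tau/\sqrt X\le1$.

For $t\ge1$ and $x\in[X-t,X]$, Cauchy's estimate with radius $t/\sigma$ gives
$$\|g^{(t)}(x)\|\le t!\,(\sigma/t)^tBe^{2t}\le B(e^2\sigma)^t.$$
The difference $\Delta_Tf$ is the integral of $g^{(|T|)}(X-\sum_{j\in T} v_j)$ over the box $0\le v_j\le c_j$. Hence the sum in (5) is at most $B^2\prod_j(1+e^4\kappa\sigma^2c_j^2)$. The claim follows from $\sum c_j^2\le X$. $\Box$

**Lemma 6** *For every integer $K\ge1$ and every $\theta$ there is a map $f$ from weighted families to $L^2(0,\infty)$, with $f(\emptyset)=0$, such that every family $I$ of size $k$ satisfies*
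$$\|f(I)\|_\infty\le2,\qquad \|f(I)-\chi(I)\|_1\le Ck/K,\qquad \mathbf E\|\hat f-f(I)\|_2^2\le Ce^{C\kappa K}\sqrt k .$$

**Proof:** We smooth $\chi$, and then remove the error on families of size at most $K$.

*Smoothing.* Put $\tau=\sqrt K$. Let $Y$ have density $J(y)$ proportional to $(\sin(y/8)/y)^4$. Then $\mathbf EY^2<\infty$, and $|J(z)|\le Ce^{|\mathrm{Im}\,z|/2}(1+|\mathrm{Re}\,z|)^{-4}$. For $v>0$ write $q=\sqrt{v+K}$, and define
$$\Phi(z)(v)=1-\int_{-q}^{q}\tau J(\tau(t-z))\,dt,\qquad G(T)=\Phi\big(\sqrt{K+a(T)}\big).$$
Thus $G(T)(v)=\Pr(\tilde a>v)$, where $\tilde a=(\sqrt{K+a(T)}+Y/\tau)^2-K$. It follows that $0\le G\le1$ and
$$\|G(T)-\chi(T)\|_1\le\mathbf E|\tilde a-a(T)|\le C\sqrt{1+|T|/K}. \tag{6}$$

We have $\Phi'(z)(v)=\tau J(\tau(q-z))-\tau J(\tau(q+z))$. Integrating with $dv=2q\,dq$ gives
$$\|\Phi'(z)\|_2^2\le C\tau(1+|z|)e^{\tau|\mathrm{Im}\,z|}.$$
So $\Phi$ is an even entire function with values in $L^2$. For $y=\sqrt{K+a(I)}\ge\tau\ge1$,
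$$\|\Phi(y+\zeta)-\Phi(y)\|_2\le C|\zeta|\sqrt{\tau(1+y+|\zeta|)}\;e^{\tau|\zeta|/2}\le C\sqrt{y/\tau}\;e^{\tau|\zeta|}.$$
Lemma 5, applied to $\Phi-\Phi(y)$, gives
$$\mathbf E\|\hat G-G(I)\|_2^2\le Ce^{C\kappa K}\sqrt{1+k/K}. \tag{7}$$

*Correcting.* Let $R(T)=\chi(T)-G(T)$ if $|T|\le K$, and $R(T)=0$ otherwise. Then $\|R\|_\infty\le1$, and by (6) both $\|R\|_1$ and $\|R\|_2$ are at most $C$. We construct a function $H$ that equals $R$ on families of size at most $K$ and always satisfies
$$\|H\|_\infty\le1,\qquad \|H\|_1\le C,\qquad \mathbf E\|\hat H\|_2^2\le Ce^{C\kappa K}. \tag{8}$$
Then $f=G+H$ equals $\chi$ for $k\le K$, and (6)–(8) give the lemma.

If $\kappa\le1/3$, take $H=R$. With $\omega=(1+\kappa)/(1-\kappa)\le e^{3\kappa}$,
$$\|\hat R(S)\|_2\le C\sum_{T\subseteq S}\omega^{K-|T|}(1+\kappa)^{|T|}\kappa^{|S\setminus T|}=C\omega^K .$$

If $\kappa>1/3$, write $\operatorname{sinc}v=(\sin v)/v$ and take
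$$\psi(z)=\operatorname{sinc}\big(3\sqrt{z/K}\big)^{4K}\prod_{i=1}^K\Big(1-\frac zi\Big),\qquad H(I)=\sum_{T\subseteq I}\psi(|I\setminus T|)\,R(T).$$
Since $\psi(0)=1$ and $\psi(1)=\dots=\psi(K)=0$, we have $H=R$ for $k\le K$. For integers $m>K$ and $j\le K$,
$$|\psi(m)|\le\Big(\frac{eK}{81m}\Big)^K,\qquad \binom{m+j}{j}\le\Big(\frac{2em}K\Big)^K .$$
So for $k>K$, the coefficients of the nonzero terms of $H(I)$ have absolute sum at most $(K+1)(2e^2/81)^K\le1$. This proves the first two bounds in (8).

For the third, regard $\psi$ as a function of the size of a family. Let $E_m=(\mathbf E\hat\psi^2)^{1/2}$ for a family of size $m$. We claim that
$$E_m\le e^{C\kappa K}(1+m/K)^{-K}. \tag{9}$$
Since $|\psi|\le1$ on the nonnegative integers, (5) gives $E_m^2\le(1+4\kappa)^m$. As $\kappa>1/3$, this proves (9) for $m<196K$.

For larger $m$ we use
$$|\operatorname{sinc}v|\le\frac{2e^{|\mathrm{Im}\,v|}}{1+|v|},\qquad \prod_{i\le K}\Big(1+\frac{|z|^2}i\Big)\le e^K\Big(1+\frac{|z|}{\sqrt K}\Big)^{2K}.$$
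These give $|\psi(z^2)|\le(16e)^K(1+|z|/\sqrt K)^{-2K}e^{12\sqrt K|\mathrm{Im}\,z|}$. For $z=\sqrt m+\zeta$ we have $1+\sqrt{m/K}\le(1+|z|/\sqrt K)e^{|\zeta|/\sqrt K}$, and therefore
$$|\psi(z^2)|\le(16e)^K(1+m/K)^{-K}e^{14\sqrt K|\zeta|}.$$
Lemma 5, with unit weights, $x_0=0$, and $\tau=14\sqrt K$, proves (9).

By the uniqueness of unbiased estimators,
$$\hat H(S)=\sum_{T\subseteq S}\theta^{-|T|}\hat\psi(S\setminus T)R(T).$$
The triangle inequality now gives
$$(\mathbf E\|\hat H\|_2^2)^{1/2}\le C\sum_{j\le\min\{k,K\}}\binom kj\theta^{-j/2}E_{k-j}\le Ce^{C\kappa K}.$$
The last step uses (9), $\theta^{-1}\le e^\kappa$, and $\binom{m+j}j\le e^K(1+m/K)^K$. $\Box$

### 4.4 The sketch for bags

We may assume $\delta\ge\varepsilon$, since lowering $p$ to $1-\varepsilon$ changes $\Lambda'$ by at most a constant factor. Take $b=2w$ and $\kappa=4\delta/p$. There are at most $n/w$ blocks.

*The budget.* Each token is covered by one or two blocks, and at most half of the tokens are covered by two. So the expected fraction read is at most $\theta(3-\theta)/2\le p/(1+\delta)$. One coin changes the number of tokens read by at most $3w$, so by the Efron–Stein inequality this number has variance $O(nw)$. Since $n/w\ge e^{C\Lambda'}\ge(p\varepsilon)^{-C}$, the budget is respected with probability $0.99$.

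*The weights.* Let $\pi_x\le w$ be the least period of the shingle $x$, and put $h_x=\lceil2w/\pi_x\rceil$. Occurrences of $x$ are at least $\pi_x$ apart, so at most $h_x$ of them start in one block.

We claim that the distinct shingles starting in one block have total weight at most $30w$. Those with $\pi_x>w/3$ contribute at most $12w$. For the others, cut the block into six parts of diameter less than $w/3$. Two such shingles starting in the same part, with least periods $\pi$ and $\pi'$, overlap in at least $\pi+\pi'$ tokens.

A string with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$ [5]. The overlap contains a full period of each shingle, so $\pi=\pi'$, and the union of the two occurrences has period $\pi$. A part therefore holds at most $\pi$ distinct such shingles, of total weight at most $3w$. This proves the claim, and it follows that
$$\sum_xh_x|I_x|\le30n. \tag{10}$$

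*The estimate.* For each $x$, give a block of $I_x$ the weight equal to the number of occurrences of $x$ starting there, divided by $h_x$. Then
$$N_\cap=\sum_xh_x\langle\chi(I_x^A),\chi(I_x^B)\rangle .$$
Take $f$ from Lemma 6 with $K=\lceil C_1/\varepsilon\rceil$. Let $V_x$ be the value of $\hat f$ on the selected blocks of $I_x$. It is determined by the tokens read, and it is zero if $x$ was not seen. Put $Z_x=\langle V_x^A,V_x^B\rangle$, $k_x=|I_x^A|$, and $k_x'=|I_x^B|$.

The two samples are independent, so Lemma 6 gives
$$\big|\mathbf EZ_x-\langle\chi(I_x^A),\chi(I_x^B)\rangle\big|\le C(k_x+k'_x)/K.$$
By (10), the bias of $\sum_xh_xZ_x$ is at most $\varepsilon n/10$ when the constant $C_1$ is large.

Lemma 6 also gives $\|f(I_x^A)\|_2^2\le Ck_x$. So for some $\Gamma=e^{O(\Lambda')}$,
$$\mathbf E\|V_x^A\|^2\le\Gamma k_x,\qquad \mathbf E\|V_x^A-\mathbf EV_x^A\|^2\le\Gamma\sqrt{k_x},$$
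and likewise for $B$. Hence
$$\mathrm{Var}\,Z_x\le\Gamma^2\big(k_x'\sqrt{k_x}+k_x\sqrt{k_x'}\big)\le\Gamma^2\sqrt{n/w}\,(k_x+k_x').$$
By Lemma 3 and (10), the variance of $\sum_xh_xZ_x$ is $O(\Gamma^2n^2\sqrt{w/n})$. Since $n/w\ge e^{C\Lambda'}$, this sum is within $\varepsilon n/10$ of its mean with probability $0.99$.

Finally, $\sum_xh_xZ_x$ is the inner product of the vectors $(\sqrt{h_x}\,V_x)_x$ of the two documents. By (10) and Markov's inequality, each has squared norm at most $3000\,\Gamma n$ with probability $0.99$. Lemma 4 sketches them in $e^{O(\Lambda')}$ bits. The sizes $|S(A)|=|S(B)|=n-w+1$ are known, and the failure probabilities add up to less than $1/3$. This proves the first claim of Theorem 2. $\Box$

### 4.5 Evaluating the trade-off

Theorems 1 and 2 together give the three statements in the introduction. They also determine how much must be read when the size of the sketch is prescribed.

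**Corollary** *Let $\varepsilon\le c$ and $M=\min\{s,n/w\}\ge\varepsilon^{-C}$. For bags, the least number of tokens that a scheme of size $s$ must be allowed to read is*
$$\Theta\Big(\frac{n}{1+\varepsilon\ln M}\Big).$$

**Proof:** If $\varepsilon\ln M$ exceeds a large constant, use Theorem 2 with $p=C'/(\varepsilon\ln M)$. Otherwise read everything, and apply Lemma 4 to the indicator vectors of $S(A)$ and $S(B)$.

Conversely, suppose that $p=c'/(1+\varepsilon\ln M)$ suffices, for a small constant $c'$. Then $\Lambda\ge(1/\varepsilon+\ln M)/(4c')$. The assumption $M\ge\varepsilon^{-C}$ supplies the length condition of Theorem 1. That theorem gives $M\ge e^{c\Lambda}>M$, a contradiction. $\Box$

Both theorems hold as well for the containment $N_\cap/|S(A)|$ of two documents of length $n$, with tolerance $\varepsilon n/|S(A)|$. The sketches already estimate its numerator and denominator. In Lemma 1, multiplying an estimate of the containment by $\ell$ gives $N_\cap$ within $3\varepsilon n$.

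## 5 Acknowledgments

Several ideas are borrowed. Lower bounds from sequences with vanishing moments, and estimators from approximation theory, follow [8, 17, 18]. The advantage of approximating only at integers appears in [18]. The analytic functions in Sections 3.3 and 4.2 are adapted from work on population recovery and distinct elements [4, 13, 14]. The truncation $i+j\le L$ is Smolyak's device [16]. The correction in Lemma 6, which interpolates on small families and damps the result on large ones, was suggested by Sherstov's extension theorem [15].

## References

[1] A. Andoni, T. Malkin, and N. S. Nosatzki. Two party distribution testing: communication and security. *ICALP*, 2019.

[2] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[3] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

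[4] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 16, 2020.

[5] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the AMS*, 16, 1965.

[6] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. Numbering as in arXiv:1901.09100.

[7] S. Jana, Y. Polyanskiy, and Y. Wu. Extrapolating the profile of a finite population. *COLT*, 2020.

[8] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018.

[9] P. Li and A. C. König. b-Bit minwise hashing. *WWW*, 2010.

[10] A. McGregor, A. Pavan, S. Tirthapura, and D. Woodruff. Space-efficient estimation of statistics over sub-sampled streams. *PODS*, 2012.

[11] R. Pagh, M. Stöckel, and D. Woodruff. Is min-wise hashing optimal for summarizing set intersection? *PODS*, 2014.

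[12] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

[13] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[14] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[15] A. A. Sherstov. Algorithmic polynomials. *STOC*, 2018.

[16] S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 1963.

[17] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[18] Y. Wu and P. Yang. Sample complexity of the distinct elements problem. arXiv:1612.03375.
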